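\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\newenvironment{pf}{\par\noindent{\bf Proof.\ }}{\hfill$\blacksquare$\par\medskip}
\def\E{\mathbf{E}}
\def\Q{\mathbb{Q}}
\def\N{\mathcal{N}}
\def\J{\mathcal{J}}
\def\Nf{N_{\mathrm f}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}

\title{The Cost of Weak Feedback Noise in Communicating an Unstable Scalar State over a Gaussian Channel: A Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar Gauss--Markov state with pole $a$ is to be predicted from the output of a Gaussian channel with noise variance $N$ and expected power $P$ per symbol. The transmitter sees the channel output through Gaussian noise of variance $\Nf$. For small $\Nf$ we determine, up to constant factors, how much this noise adds to the least time-averaged mean squared error over all causal encoders and decoders. If $1<a^2<1+P/N$ and the horizon $T$ exceeds a constant multiple of $\ln(1/\Nf)$, the increase has exact order $\min\{(T\Nf)^{1/3},\Nf^{1/4}\}$. If $0<|a|<1$ and $T\ge3$, it has exact order $\Nf$. In the unstable case the error of every affine encoder grows exponentially with time, whereas our nonlinear scheme keeps it bounded. This corrects earlier claims that linear filters are optimal for this problem and that no unstable state can be tracked with noisy output feedback.
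\end{abstract}

\section*{Notation}
\begin{tabular}{ll}
$x^t$ & The history of the signal $x$ up to and including time $t$.\\
$\E$, $\Pr$ & Expectation and probability.\\
$h$, $I$, $\KL$ & Differential entropy, mutual information and relative entropy, in nats.\\
$H(f,g)$ & The Hellinger distance $\|\sqrt f-\sqrt g\|_2$.\\
$\N(0,v)$, $\varphi_v$ & The centered Gaussian law of variance $v$, and its density.\\
$c$, $C$ & Positive constants that may change from line to line and never depend on $\Nf$, $T$ or $t$.\\
$f\asymp g$ & $cg\le f\le Cg$.
\end{tabular}

\section{Introduction}

\subsection{Background}
A sensor that reports an unstable state over a noisy link has to know what the receiver already believes. With noiseless feedback it knows this exactly, and sending a multiple of the receiver's current error is optimal. For the system $x(t+1)=ax(t)+bw(t)$ and a Gaussian channel of signal-to-noise ratio $P/N$, the error then stays bounded precisely when $a^2<1+P/N$.

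If the feedback is noisy, part of the forward noise is hidden from the transmitter. The receiver's estimate and the transmitter's copy of it drift apart, and the dynamics multiply their difference by $a$ at each step. We ask what it costs to hold the two together when the feedback noise is weak.

\subsection{Previous work}
The noiseless-feedback problem was solved by Bansal and Ba\c{s}ar \cite{bb}; see also \cite{tsm}. Linear codes for vector sources and channels are studied in \cite{han,jin}. With noisy feedback, linear codes for a single Gaussian symbol are optimized in \cite{nam}.

The problem treated here is that of Gattami \cite{gattami}. Theorems 1 and 2 of that paper assert that a linear filter pair is optimal for every $\Nf$. Its Theorem 4 asserts that no scheme has bounded error when $|a|\ge1$ and $\Nf>0$. Our results show that these assertions are false in general. The optimality proof in \cite{gattami} replaces $h(\tilde x(t)|y^t)$ by $h(\tilde x(t)|y(t))$ because the error $\tilde x(t)$ is independent of the earlier outputs $y^{t-1}$. That step is not valid when $y(t)$ depends on $y^{t-1}$. We do use the decomposition of the channel noise given in \cite{gattami}, and its filter in the stable case.

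Sahai and Mitter \cite{sm1,sm2} showed that tracking an unstable state requires errors that decay exponentially with delay. Their tree codes need no feedback, but they require an error exponent above $2\ln|a|$ at rate $\ln|a|$, and the distortion theorems of \cite{sm2} allow a large delay. For block codes, Kim, Lapidoth and Weissman \cite{klw} proved that noisy feedback leaves linear schemes with no positive rate, while rare high-power retransmissions give an error exponent of order $1/\Nf$. Martins and Weissman \cite{mw} made linear feedback coding robust to bounded feedback noise by quantizing the output before it is fed back. To our knowledge, no earlier work shows that the optimal long-run cost for an unstable state tends to its noiseless value as $\Nf\to0$, or finds the rate.

Our scheme borrows the following devices: a linear loop driven by quantized outputs \cite{mw}, corrections of growing amplitude \cite{gn,klw}, embedding of data by moving a signal to a coset \cite{cw}, and tree codes or hashes that keep two terminals in agreement \cite{schulman,ds}. Our converse starts from a stability result for uncoded transmission. A related result, that nearly optimal channel inputs are nearly Gaussian, appears in \cite{cpw}.

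\subsection{Contributions}
Let $\J_T(\Nf)$ be the optimal cost over horizon $T$. For $1<a^2<1+P/N$, small $\Nf$ and $T\ge C\ln(1/\Nf)$, we prove that
\[
\J_T(\Nf)-\J_T(0)\asymp\min\{(T\Nf)^{1/3},\ \Nf^{1/4}\}.
\]
The lower bound covers all causal schemes. The upper bound is met by a deterministic scheme that obeys the power constraint at every time. Thus every unstable state that can be tracked with noiseless feedback can be tracked with sufficiently weak feedback noise, although never with an affine encoder. For $0<|a|<1$, small $\Nf$ and $T\ge3$, the loss has order $\Nf$, and the filter of \cite{gattami} attains this order.

\section{Preliminaries}

\begin{props}\label{epi}
If $W\sim\N(0,v)$ is independent of $(X,Y)$, then $e^{2h(X+W|Y)}\ge e^{2h(X|Y)}+2\pi ev$. Also, $e^{2h(X|Y)}\le2\pi e\,\E(X-f(Y))^2$ for every $f$.
\end{props}
\begin{pf}
These are the conditional entropy power inequality and the maximum entropy bound \cite[Ch.~2]{egk}.
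\end{pf}

\begin{props}\label{hell}
For probability laws $\mu,\mu'$ and any event $S$,
\[
\big(\sqrt{\mu(S)}-\sqrt{\mu'(S)}\big)^2\le H^2(\mu,\mu')\le\KL(\mu\|\mu').
\]
In particular $\mu'(S)\le2\mu(S)+2H^2(\mu,\mu')$. Passing to marginals does not increase $H$.
\end{props}
\begin{pf}
The bound by $\KL$ is in \cite[Sec.~2.4]{tsy}. The other statements follow from the triangle inequality in $L^2$.
\end{pf}

\begin{props}\label{mehler}
Let $p>q>0$ and $\omega=\sqrt{p^2-q^2}$. The kernel $e^{-p(u^2+v^2)+2quv}$ on $L^2(\mathbb R)$ has a complete orthogonal system of eigenfunctions with simple eigenvalues $\lambda_j=\lambda_0(q/(p+\omega))^j>0$, $j\ge0$. The first two are $\psi_0(u)=e^{-\omega u^2}$ and $\psi_1(u)=u\psi_0(u)$.
\end{props}
\begin{pf}
This is Mehler's formula \cite{szego} after a change of scale.
\end{pf}

\begin{props}\label{sign}
Let $|a|>1$ and $Z=\sum_{i=1}^n\gamma_ig_i$ with independent $g_i\sim\N(0,1)$. Suppose that each $\gamma_i$ is a function of $g_1,\dots,g_{i-1}$ whose nonzero values satisfy $c\le|a|^i|\gamma_i|\le C$. Then $\Pr(Z\ge0)$ and $\Pr(Z\le0)$ are at least some $c_0>0$ that depends only on $a$ and $C/c$.
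\end{props}
\begin{pf}
If all coefficients vanish, then $Z=0$. Otherwise condition on the first $i$ with $\gamma_i\ne0$ and on $g_1,\dots,g_{i-1}$. Then $\E Z=0$, $\|Z\|_2\ge c|a|^{-i}$ and, by Minkowski's inequality, $\|Z\|_4\le C'|a|^{-i}$. H\"older's inequality gives
$\|Z\|_2^3/\|Z\|_4^2\le\E|Z|=2\E Z^\pm\le2\|Z\|_2\Pr(\pm Z>0)^{1/2}$.
\end{pf}

\begin{props}\label{per}
Let $\psi\ge0$ have period at most $1$ and mean $\bar\psi$ over a period. If $g\sim\N(0,v)$ with $N/2\le v\le N$, then $\E[\psi(z+g)(1+|g|^3)]\le C\bar\psi$ for all real $z$.
\end{props}
\begin{pf}
Bound $(1+|g|^3)\varphi_v(g)$ by its supremum on each period. The resulting upper Riemann sum is bounded.
\end{pf}

\section{Problem Formulation}
Fix $P,N>0$ and $b\ne0$. The system is
\[
x(t+1)=ax(t)+bw(t),\qquad x(0)\sim\N(0,V_0),\qquad w(t)\sim\N(0,1).
\]
With $y(0)=y_{\mathrm f}(0)=0$, the signals at times $t\ge1$ are
\begin{equation}\label{scheme}
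z(t)=g_t(x^t,y_{\mathrm f}^{t-1}),\quad y(t)=z(t)+n(t),\quad y_{\mathrm f}(t)=y(t)+n_{\mathrm f}(t),\quad \hat x(t)=f_t(y^{t-1}).
\end{equation}
Here $n(t)\sim\N(0,N)$ and $n_{\mathrm f}(t)\sim\N(0,\Nf)$. The initial state and all noise samples are independent. Put $\tilde x(t)=x(t)-\hat x(t)$ and $d_t=\E\tilde x(t)^2$.

\begin{problem}
Determine $\J_T(\Nf)=\inf\frac1T\sum_{t=1}^Td_t$, where the infimum is over all Borel maps $g_t,f_t$ in (\ref{scheme}) with $\E z(t)^2\le P$ for every $t$.
\end{problem}

This is Problem 1 of \cite{gattami} with output feedback and a Gaussian initial state. Constants below may depend on $a,b,P,N,V_0$. Following \cite{gattami}, write
\[
\hat n(t)=\frac{N}{N+\Nf}\big(y_{\mathrm f}(t)-z(t)\big),\qquad \tilde n(t)=n(t)-\hat n(t),\qquad u(t)=z(t)+\hat n(t).
\]
An encoder is equivalently a function of $(x^t,\hat n^{t-1})$, and
\begin{equation}\label{hidden}
y(t)=u(t)+\tilde n(t),\qquad \tilde n(t)\sim\N(0,\sigma^2),\qquad\sigma^2=\frac{N\Nf}{N+\Nf}.
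\end{equation}
The white noise $\tilde n$ is independent of the entire processes $x,\hat n,z,u$.

Set $V=P+N$, $\tau=N/V$, and
\[
D_1=a^2V_0+b^2,\qquad D_{t+1}=a^2\tau D_t+b^2,\qquad G_t=\sqrt{P/D_t},\qquad K_t=a\sqrt{PD_t}/V.
\]
If $0<a^2\tau<1$, then $D_t\asymp G_t\asymp|K_t|\asymp1$. Every scheme has $I(x(t);y(t)|y^{t-1})\le\frac12\ln(1/\tau)$, so Proposition \ref{epi} and induction give
\begin{equation}\label{base}
2\pi e\,d_t\ge e^{2h(x(t)|y^{t-1})}\ge2\pi e\,D_t.
\end{equation}
For $\Nf=0$, the pair $z(t)=G_t\tilde x(t)$, $\hat x(t+1)=a\hat x(t)+K_ty(t)$ gives equality. This recovers the known value $\J_T(0)=\frac1T\sum_tD_t$.

\section{Main Results}

\subsection{The Finite-Horizon Problem for Unstable Systems}

\begin{theorem}\label{main}
Let $1<a^2<1+P/N$. There are $c,C>0$ such that, for $0<\Nf\le c$ and $T\ge C\ln(1/\Nf)$,
\[
c\min\{(T\Nf)^{1/3},\Nf^{1/4}\}\le\J_T(\Nf)-\J_T(0)\le C\min\{(T\Nf)^{1/3},\Nf^{1/4}\}.
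\]
\end{theorem}
\begin{pf}
The two bounds are proved separately in the Appendix.
\end{pf}

The following informal count explains the exponents. Let the terminals agree on $u(t)$ rounded to a step $\Delta$, which costs $\Delta^2$. A disagreement that lasts $k$ steps is amplified by $|a|^k$. It must therefore be exponentially unlikely in $k$, and this requires a margin of order $\sigma\sqrt k$ from the cell boundaries. A fraction $\sigma\sqrt k/\Delta$ of the samples lack this margin, and each needs an extra transmission. The best $\Delta$ gives the cost $(\sigma^2k)^{1/3}$. For a short horizon, $k=T$. For a long one, a check every $k$ steps costs a further $1/k$, and $k=\sigma^{-1/2}$ gives $\sigma^{1/2}\asymp\Nf^{1/4}$.

\subsection{Unlimited Horizon}

\begin{cor}\label{inf}
Let $1<a^2<1+P/N$ and $0<\Nf\le c$. Some scheme has $d_t\le D_t+C\Nf^{1/4}$ for all $t\ge1$, and every scheme has
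\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_t\ge\frac{b^2}{1-a^2\tau}+c\Nf^{1/4}.
\]
Consequently, a system with $|a|>1$ can be tracked with bounded mean squared error for some $\Nf>0$ if and only if $a^2<1+P/N$.
\end{cor}
\begin{pf}
The long-horizon scheme in the Appendix does not depend on $T$, and its error is bounded there for each $t$. The lower bound follows from Theorem \ref{main} and $D_t\to b^2/(1-a^2\tau)$. If $a^2\tau\ge1$, then $D_t\to\infty$ in (\ref{base}).
\end{pf}

\subsection{Affine Encoders}
The next bound is the tracking counterpart of the negative result for linear codes in \cite{klw}.

\begin{theorem}\label{affine}
Let $\Nf>0$. If every $g_t$ is affine and obeys the power constraint, then every decoder has
\[
d_t\ge\frac{b^2a^{2(t-1)}}{1+tV/\sigma^2}.
\]
\end{theorem}
\begin{pf}
All signals are jointly Gaussian, so the best decoder has the form $\hat x(t)=\gamma_0+\sum_{0<i<t}\gamma_iy(i)$. By (\ref{hidden}), $d_t\ge\sigma^2\sum_{i>0}\gamma_i^2$. Also $\operatorname{var}\hat x(t)\le tV\sum_{i>0}\gamma_i^2$. Now use $d_t+\operatorname{var}\hat x(t)=\operatorname{var}x(t)\ge b^2a^{2(t-1)}$.
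\end{pf}

Under the hypotheses of Corollary \ref{inf}, the ratio of the best affine cost to $\J_T(\Nf)$ therefore grows exponentially in $T$.

\subsection{Stable Systems}

\begin{theorem}\label{stable}
Let $0<|a|<1$. There are $c,C>0$ such that $c\Nf\le\J_T(\Nf)-\J_T(0)\le C\Nf$ for $0<\Nf\le c$ and $T\ge3$. The linear filter of \cite[Thm.~2]{gattami} attains the upper bound.
\end{theorem}
\begin{pf}
This is the last part of the Appendix.
\end{pf}

\section{Conclusions}
Over long horizons, weak noise in the output feedback costs order $\Nf$ when $0<|a|<1$ and order $\Nf^{1/4}$ when $1<a^2<1+P/N$. Linear filters attain the first order, and the second requires a nonlinear encoder.

We have not determined the leading constants, the order at $|a|=1$, or the largest trackable $|a|$ for a given $\Nf$. Our scheme for unstable systems uses unbounded memory, and we do not know whether an efficient one can do as well.

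\begin{thebibliography}{99}
\bibitem{bb} R. Bansal and T. Ba\c{s}ar, ``Simultaneous design of communication and control strategies for stochastic systems with feedback,'' \emph{Lecture Notes in Control and Information Sciences}, vol. 111, Springer, 1988.
\bibitem{tsm} S. Tatikonda, A. Sahai, and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.
\bibitem{han} B. Han, O. Sabag, V. Kostina, and B. Hassibi, ``Coded Kalman filtering over MIMO Gaussian channels with feedback,'' arXiv:2406.17196.
\bibitem{jin} S. Jin, J. Li, S. Hara, and W. Chen, ``Linear coding of LTI sources over vector Gaussian channels: A majorization approach,'' arXiv:2608.29511.
\bibitem{nam} H. Nam, J. Jang, V. Tripathi, and D. J. Love, ``KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels,'' arXiv:2609.32118.
\bibitem{gattami} A. Gattami, ``Optimal communication of states of dynamical systems over Gaussian channels with noisy feedback: The scalar case,'' arXiv:1506.00484.
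\bibitem{sm1} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006.
\bibitem{sm2} A. Sahai and S. Mitter, ``Source coding and channel requirements for unstable processes,'' arXiv:cs/0610143.
\bibitem{klw} Y.-H. Kim, A. Lapidoth, and T. Weissman, ``The Gaussian channel with noisy feedback,'' \emph{Proc. IEEE ISIT}, 2007.
\bibitem{mw} N. C. Martins and T. Weissman, ``Coding for additive white noise channels with feedback corrupted by quantization or bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 9, 2008.
\bibitem{gn} R. G. Gallager and B. Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
\bibitem{cw} B. Chen and G. W. Wornell, ``Quantization index modulation: A class of provably good methods for digital watermarking and information embedding,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 4, 2001.
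\bibitem{schulman} L. J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{ds} S. C. Draper and A. Sahai, ``Variable-length channel coding with noisy feedback,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{cpw} F. P. Calmon, Y. Polyanskiy, and Y. Wu, ``Strong data processing inequalities for input constrained additive noise channels,'' arXiv:1512.06429.
\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\end{thebibliography}

\section*{Appendix}
Throughout, $\sigma$ is small, so that $\sigma^2\asymp\Nf$ and $\hat n(t)$ has variance in $[N/2,N]$. For Theorem \ref{main}, put
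\[
k=\min\{T,\lfloor\sigma^{-1/2}\rfloor\},\qquad\eps=(\sigma^2k)^{1/3}.
\]
Then $\sigma^{2/3}\le\eps\le\sigma^{1/2}$ and $k\eps\le1$. We may assume that $k$ exceeds any fixed multiple of $\ln(1/\sigma)$. The claim is $\J_T(\Nf)-\J_T(0)\asymp\eps$. Other symbols introduced within a proof are local to it.

\subsection*{Nearly Optimal Schemes Are Nearly Linear in Each Step}

\begin{lemma}\label{rigid}
Let $\rho=\sqrt{1-\tau}$, let $Y-Z\sim\N(0,\tau)$ be independent of $(X,Z)$, and let $m$ be a Borel function. Suppose that
\[
\eta^2:=\KL(P_X\|\varphi_1)+\KL\big(P_{XY}\,\|\,\varphi_1(y)\varphi_\tau(x-m(y))\big)+I(Z;Y|X)<\infty.
\]
Then there is a sign $\chi\in\{\pm1\}$ such that, with constants depending only on $\tau$,
\begin{align}
\Pr(|m(Y)-\chi\rho Y|>M\eta)&\le C(M^{-c}+\eta^2)\quad\text{for all }M>0,\label{r1}\\
\E\big[(Z-\chi\rho X)^2e^{-C(X^2+Z^2)}\big]&\le C\eta^2.\label{r2}
\end{align}
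\end{lemma}
\begin{pf}
Let $p$ be the density of $(X,Y)$. Let $A,B:L^2(dy)\to L^2(dx)$ have kernels $\sqrt{p(x,y)}$ and $\sqrt{\varphi_1(y)\varphi_\tau(x-m(y))}$. Errors are measured in the Hilbert--Schmidt or $L^2$ norm. Both operators have norm $1$, and $\|A-B\|\le\eta$ by Proposition \ref{hell}.

For a density $f$ define the kernel $\Gamma_f(u,v)=f(\frac{u+v}2)e^{-(u-v)^2/(8\tau)}$, and let $\Gamma=\Gamma_{\varphi_1}$. If $f\le(2\pi\tau)^{-1/2}$, then $\|\Gamma_f-\Gamma\|=C\|f-\varphi_1\|_2\le CH(f,\varphi_1)$. We also have
\[
\sqrt{\varphi_\tau(u-z)\varphi_\tau(v-z)}=\varphi_\tau\big(\tfrac{u+v}2-z\big)e^{-(u-v)^2/(8\tau)}.
\]
Hence $BB^*=\Gamma_f$, where $f$ is the $x$-marginal of $\varphi_1(y)\varphi_\tau(x-m(y))$, and $H(f,\varphi_1)\le2\eta$. The kernel of $A^*A$ is $\E\sqrt{p(u|X)p(v|X)}$, and
\begin{equation}\label{cond}
\E H^2\big(\varphi_\tau(\cdot-Z),p(\cdot|X)\big)\le I(Z;Y|X)\le\eta^2.
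\end{equation}
Thus $\|A^*A-\Gamma_{p_Y}\|\le2\eta$, where $H(p_Y,\varphi_1)\le\eta$. Both $f$ and $p_Y$ are at most $(2\pi\tau)^{-1/2}$. It follows that $BB^*$ and $B^*B$ both equal $\Gamma+O(\eta)$.

Proposition \ref{mehler} applies to $\Gamma$ with $\omega=1/(4\sqrt\tau)$ and $\lambda_1/\lambda_0=\rho^2\mu^2$, where $\mu=1/(1+\sqrt\tau)$. For $j=0,1$,
\[
\Gamma B^*\psi_j=B^*BB^*\psi_j+O(\eta)=\lambda_jB^*\psi_j+O(\eta),\qquad\|B^*\psi_j\|^2=\lambda_j\|\psi_j\|^2+O(\eta).
\]
Since $\lambda_j$ is simple and isolated, there are signs $\chi_j$ with
\begin{equation}\label{sing}
B^*\psi_j=\chi_j\sqrt{\lambda_j}\,\psi_j+O(\eta),\qquad A\psi_j=\chi_j\sqrt{\lambda_j}\,\psi_j+O(\eta).
\end{equation}
The second relation comes from applying $B$ to the first. We may take $\chi_j$ to be the sign of $\langle B^*\psi_j,\psi_j\rangle$, which is a measurable choice. Put $\chi=\chi_0\chi_1$.

Let $g_j(z)=\int\sqrt{\varphi_\tau(u-z)}\,\psi_j(u)\,du$. Gaussian integration gives $g_0(z)=Ce^{-cz^2}$ and $g_1(z)=\mu zg_0(z)$. Also $B^*\psi_j(y)=\sqrt{\varphi_1(y)}\,g_j(m(y))$. In $B^*\psi_1-\chi\rho\mu yB^*\psi_0$ the main terms of (\ref{sing}) cancel, so
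\[
\int(m(y)-\chi\rho y)^2\,\frac{g_0(m(y))^2}{1+y^2}\,\varphi_1(y)\,dy\le C\eta^2.
\]
Under $\varphi_1$, the event $|m(y)|>R$ has probability at most $2\int_{|x|>R}f\le C(e^{-R^2/2}+\eta^2)$. On the set $|m(y)|,|y|\le R$, Markov's inequality bounds the probability of the event in (\ref{r1}) by $Ce^{CR^2}M^{-2}$. For $M>1$ take $R^2=c\ln M$ with $c$ small, and pass from $\varphi_1$ to $p_Y$ by Proposition \ref{hell}. This proves (\ref{r1}).

By (\ref{cond}) and (\ref{sing}), $g_j(Z)=\chi_j\sqrt{\lambda_j}\,\psi_j(X)/\sqrt{p_X(X)}+O(\eta)$ in mean square. The same cancellation in $g_1(Z)-\chi\rho\mu Xg_0(Z)$ proves (\ref{r2}).
\end{pf}

Now let $0<a^2\tau<1$, and take any scheme with $\hat x(t)=\E\{x(t)|y^{t-1}\}$. Apply the lemma conditionally on $y^{t-1}$, with
\[
X=\tilde x(t)/\sqrt{D_t},\qquad Z=z(t)/\sqrt V,\qquad Y=y(t)/\sqrt V,\qquad m(Y)=\E\{X|y^t\}.
\]
This gives functions $\eta_t$ and $\chi_t$ of $y^{t-1}$. When the three terms of $\E\eta_t^2$ are expanded, $h(Y|X,y^{t-1})$ cancels, and
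\[
\E\eta_t^2=\frac{\E X^2-1}2+\frac{\E Y^2-1}2+\frac{\E(X-m(Y))^2-\tau}{2\tau}+\ln(2\pi e)-2h(X|y^{t-1}).
\]
Using $\E Y^2\le1$, (\ref{base}) and $d_{t+1}=a^2D_t\E(X-m(Y))^2+b^2$, we obtain
\begin{equation}\label{eta}
\E\eta_t^2\le C(d_t-D_t)+C(d_{t+1}-D_{t+1}).
\end{equation}
Define $r(t)$, a function of $y^t$, by
\begin{equation}\label{rdef}
\hat x(t+1)=a\hat x(t)+\chi_tK_ty(t)+r(t).
\end{equation}
Then $r(t)=a\sqrt{D_t}\,(m(Y)-\chi_t\rho Y)$.

\subsection*{Proof of Theorem \ref{main}: Lower Bound}
Suppose that a scheme, with the conditional mean as decoder, has cost at most $\J_T(0)+\delta$, where $\delta=\kappa\eps$. We obtain a contradiction for a small fixed $\kappa\in(0,1)$ and all small $\sigma$. Constants do not depend on $\kappa$, and $o(1)$ refers to $\sigma\to0$, uniformly in $T$ and the scheme. We define a set $B$ of output sequences, show that near optimality makes it small, and then show that (\ref{rdef}) makes it large.

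\emph{Step 1: a window.} By (\ref{base}) and averaging over disjoint windows, some window $t_0<t\le t_1=t_0+k$ has $\sum(d_t-D_t)\le2k\delta\le2$. In this window $d_t\le C$. For $t_0<t<t_1$ we have $\E r(t)^2\le C$, and $\sum\E\eta_t^2\le Ck\delta$ by (\ref{eta}). For some fixed $\theta\in(0,1)$,
\begin{equation}\label{tail}
\frac1k\sum_{t_0<t<t_1}\Pr\big(|r(t)|>M\sqrt\delta\big)\le CM^{-\theta}\qquad\text{for all }M>0.
\end{equation}
Indeed, for $M\le1/\delta$, use Markov's inequality on $\{\eta_t^2>M\delta\}$, and use (\ref{r1}) with $c\sqrt M$ in place of $M$ on its complement. For $M>1/\delta$, use Chebyshev's inequality.

Let $\Q$ be the law under which $y^{t_0}$ has its true distribution and $y(t_0+1),\dots,y(t_1-1)$ are independent $\N(0,V)$ variables, independent of $y^{t_0}$. By the chain rule, the true law of $y^{t_1-1}$ has divergence at most $\sum\E\eta_t^2\le Ck\delta$ from $\Q$.

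\emph{Step 2: the exceptional set.} Write $f(y)=\hat x(t_1)$ for $y=y^{t_1-1}$, and let $\mathbf e_t$ be the $t$th unit vector. Put
\[
\ell=\tfrac12\sigma\sqrt{k\ln|a|}\asymp\eps^{3/2},\qquad L=\lceil4\ln(1/\sigma)/\ln|a|\rceil.
\]
We may assume $k\ge4(L+1)$. Let $B$ be the set of $y$ for which one of the following holds at some $t_0<t<t_1$:
\begin{enumerate}
\item[(i)] $\frac1{2\ell}\int_{-\ell}^\ell|f(y+\beta\mathbf e_t)-f(y)|\,d\beta>|a|^{k/4}$;
\item[(ii)] $|\hat x(t)-a^{t-t_1}f(y)|>1/\sigma$;
\item[(iii)] the true density of $y^t$ relative to $\Q$ is below $1/2$.
\end{enumerate}
By (\ref{hidden}), adding $\beta$ to $y(t)$ amounts to shifting $\tilde n(t)$ alone. The likelihood ratio of this shift has second moment $e^{\beta^2/\sigma^2}$. For $|\beta|\le\ell$, Cauchy--Schwarz therefore gives
\[
\E|f(y+\beta\mathbf e_t)-x(t_1)|\le e^{\ell^2/(2\sigma^2)}\sqrt{d_{t_1}}\le C|a|^{k/8}.
\]
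So (i) has true probability at most $Ck|a|^{-k/8}\le Ck\sigma^2$. The difference in (ii) equals $-\sum_{j=t}^{t_1-1}a^{t-j-1}(\hat x(j+1)-a\hat x(j))$ and has bounded second moment. So (ii) also has true probability at most $Ck\sigma^2$. Stopping at the first time in (iii) shows that its true probability is at most half its $\Q$-probability. Proposition \ref{hell} now yields
\begin{equation}\label{small}
\Q(B)\le Ck(\delta+\sigma^2)\le(C\kappa+o(1))k\eps.
\end{equation}

Let $r^*(t)=0$ where the inequality in (iii) holds at $t$, and $r^*(t)=r(t)$ elsewhere. Then (\ref{tail}) holds for $r^*$ under $\Q$, and $r^*=r$ outside $B$. For $t_0<t\le t_0+k/2$, regard all quantities as functions of $\beta=y(t)$, with the other coordinates fixed, and set
\[
F(\beta)=\beta+\frac1{\chi_tK_t}\Big(\sum_{i=0}^La^{-i}r^*(t+i)+\sum_{i=1}^La^{-i}\chi_{t+i}K_{t+i}\,y(t+i)\Big).
\]
Outside $B$ we have $\hat x(t+L+1)=a^{L+1}\hat x(t)+a^L\chi_tK_tF(\beta)$.

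Suppose that two sequences outside $B$ differ only at time $t$, where their values satisfy $|\beta-\beta'|\le\ell$. Their averaging intervals in (i) overlap in length at least $\ell$, so their values of $f$ differ by at most $4|a|^{k/4}$. By (ii), their values of $\hat x(t+L+1)$ differ by at most $2/\sigma+4$. Hence
\begin{equation}\label{close}
|F(\beta)-F(\beta')|\le C\sigma^3.
\end{equation}

\emph{Step 3: nested intervals.} Let $\Delta=1/\lceil\eps^{-1/2}\rceil$, and cut $[0,1]$ into intervals of length $\Delta$. In Steps 3 and 4, probabilities and expectations refer to the following experiment. Choose $t$ uniformly in $(t_0,t_0+k/2]$, choose $I_0$ uniformly among these intervals, and draw the coordinates other than $y(t)$ from $\Q$. Independently draw $\omega$ uniformly in $[1/3,2/3]$, and put $v=\inf I_0+\omega\Delta$.

Fix an integer $\nu$ with $|a|^{\theta\nu}\ge16$, and let $J=\lceil\log_2L\rceil$. For $0\le j\le J$ define
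\[
F_j(\beta)=\beta+\frac1{\chi_tK_t}\sum_{0\le i<j\nu}a^{-i}r^*(t+i),\qquad U_j(\beta)=\frac1{|K_t|}\sum_{i=j\nu}^L|a|^{-i}|r^*(t+i)|,
\]
and $S_j=\{\beta:F_j(\beta)>v\}$. The density $\varphi_V$ is bounded below on $[0,1]$. Integrating the tail bound for $r^*$ and summing over $i$ thus gives, for every $s>0$,
\begin{equation}\label{U}
\E\,\frac1\Delta\int_{I_0}\min\{1,U_j(\beta)/s\}\,d\beta\le C\,16^{-j}(\sqrt\delta/s)^\theta.
\end{equation}

Write $\mu_j$ for the uniform law on $I_j$. Let $I_{j+1}$ be the leftmost subinterval of $I_j$ of half its length with $\mu_{j+1}(S_j)=\mu_j(S_j)$. It exists by continuity, on sliding the left half of $I_j$ to the right half. The interval $I_j$ depends neither on $y(t)$ nor on any $y(t')$ with $t'\ge t+j\nu$. Moreover $\mu_j\le2^j\mu_0$.

A given $\beta$ belongs to the symmetric difference $S_j\triangle S_{j+1}$ with probability at most $\min\{1,3U_j(\beta)/\Delta\}$ over $\omega$. By (\ref{U}),
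\begin{equation}\label{dens}
\E|\mu_J(S_J)-\mu_0(S_0)|\le\sum_{j<J}2^{j+1}\E\mu_0(S_j\triangle S_{j+1})\le C\kappa^{\theta/2}.
\end{equation}
Note that $\mu_0(S_0)\in[1/3,2/3]$.

\emph{Step 4: $F$ varies on $I_J$, so $B$ meets it.} Draw $\beta,\beta'$ independently from $\mu_J$, and let $\gamma=4^{-J}\Delta$. By (\ref{dens}), we have $F_J(\beta)>v\ge F_J(\beta')$ with probability at least $2/9-C\kappa^{\theta/2}$. With probability $1-o(1)$, both points satisfy
\[
|F_J-v|\ge\gamma,\qquad|F_J-v|\le\sqrt\Delta/4,\qquad U_J\le\gamma/2.
\]
Indeed, the three failure probabilities are $O(2^{-J})$, $O(2^J\Delta^{\theta/2})$ and $O(2^{-J})$. The first bound uses $\mu_J\le2^J\mu_0$ and the uniform law of $v$. The other two use (\ref{U}), and $2^J=O(\ln(1/\sigma))$.

Next consider all sums $\sum_{1\le i<J\nu}c_ia^{-i}K_{t+i}y(t+i)/K_t$ with $c_i\in\{0,\pm2\}$ not all zero. By a union bound, they all exceed $\sqrt\Delta$ in modulus except with probability $C(3|a|)^{J\nu}\sqrt\Delta=o(1)$.

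Write
\[
F(\beta)-F(\beta')=\big[F_J(\beta)-F_J(\beta')+Z_1\big]+Z_2+Z_3.
\]
Here $Z_1$ and $Z_2$ collect the terms that contain $\chi_{t+i}(\beta)-\chi_{t+i}(\beta')$ for $i<J\nu$ and for $i\ge J\nu$, respectively, and $|Z_3|\le U_J(\beta)+U_J(\beta')$. On the events above, either $Z_1=0$ or $|Z_1|>\sqrt\Delta$. In both cases the bracket has modulus at least $2\gamma$, and $|Z_3|\le\gamma$.

Condition on $t,I_0,\omega,\beta,\beta'$ and the coordinates before time $t+J\nu$. This fixes the bracket and leaves the later coordinates independent Gaussian. By Proposition \ref{sign}, with conditional probability at least $c_0$ the term $Z_2$ is zero or has the sign of the bracket. For small $\kappa$ and $\sigma$, we conclude that
\begin{equation}\label{far}
\Pr(|F(\beta)-F(\beta')|\ge\gamma)\ge c_0\big(2/9-C\kappa^{\theta/2}\big)-o(1)\ge c_0/5.
\end{equation}

Let $\pi(\beta)=\Q(B\,|\,y^{t+L})$, defined by integrating out the later coordinates. Cut $I_J$ into equal pieces of a deterministic length $\ell_*\in(\ell/4,\ell/2]$. Let $I_*$ be the first piece on which the mean of $\pi$ is largest, and call this mean $\bar\pi$. Call $\beta$ sound if $\pi(\beta)<1/2$.

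Two sound points have a common continuation that puts both sequences outside $B$. So (\ref{close}) holds for sound points within distance $\ell$. If $\bar\pi<1/2$, every piece contains a sound point. Chaining along the pieces shows that $F$ varies by at most $C\sigma^3/\ell_*\le C\sigma^2<\gamma$ over all sound points of $I_J$. The other points have $\mu_J$-measure at most $2\bar\pi$. Thus the pairs counted in (\ref{far}) have $\mu_J\times\mu_J$-measure at most $4\bar\pi$, a bound that is trivial if $\bar\pi\ge1/2$. Therefore $\E\bar\pi\ge c_0/20$.

\emph{Step 5: adding over $t$.} Adjoin one independent $\omega$ to $\Q$. Let $E_t$ be the event that $y(t)$ lies in the piece $I_*$ of one of the intervals $I_0$. Since $\ell_*/\Delta\asymp\eps$, Step 4 gives
\begin{equation}\label{first}
\sum_{t_0<t\le t_0+k/2}\Q(E_t\cap B)\ge ck\eps.
\end{equation}
Given $\omega$ and all coordinates other than $y(t)$, the event $E_t$ has probability at most $C\eps$.

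For $i>L$, the event $E_t$ does not involve $y(t+i)$, so $\Q(E_t\cap E_{t+i})\le C\eps^2$. For $1\le i\le L$, let $j=\min\{J,\lfloor i/\nu\rfloor\}$. Then $E_t$ is contained in the event that $y(t)$ lies in one of the intervals $I_j$. That event has probability at most $C2^{-j}$ and does not involve $y(t+i)$. So $\Q(E_t\cap E_{t+i})\le C2^{-j}\eps$. Summing,
\[
\E_\Q\Big(\sum_t1_{E_t}\Big)^2\le Ck\eps\,(1+\nu+L2^{-J}+k\eps)\le Ck\eps.
\]
Cauchy--Schwarz and (\ref{first}) give $\Q(B)\ge ck\eps$. For small $\kappa$ this contradicts (\ref{small}). \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{main}: Upper Bound}
Divide time into blocks of length $k$. If there is more than one block, then $k=\lfloor\sigma^{-1/2}\rfloor\asymp1/\eps$, and we define the scheme for all times. Set
\[
\lambda=16+48\ln|a|,\qquad\Delta=\sqrt\eps,\qquad\ell=\sigma\sqrt{12\lambda k},
\]
so that $\ell/\Delta\asymp\eps$. Fix an integer $\iota\ge\sqrt{14\lambda}$ and an integer $A\ge8$ that is large in terms of $\lambda$, as needed for (\ref{over}). Put $m=4A+1$. Fix $R\ge\max\{12m,|a|^3\}$ so large that
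\[
\alpha:=1/|a|+14m|a|/R<1.
\]
Let $W$ be the least integer with $R^{W-1}\ge1/\sigma$. Then $|a|^W\le C\sigma^{-1/3}$.

\emph{Step 1: the loop.} For a small slack $\theta\ge0$, chosen in Step 5, let $P'=P-\theta$ and
\[
\Sigma_1=D_1,\quad\Sigma_{t+1}=\frac{a^2N\Sigma_t}{P'+N}+b^2+\theta,\quad G'_t=\sqrt{P'/\Sigma_t},\quad K'_t=\frac{a\sqrt{P'\Sigma_t}}{P'+N}.
\]
For $\theta$ below a fixed threshold, $\Sigma_t\le D_t+C\theta$, the gains are bounded, $|K'_tG'_t|\le|a|$ and $|a-K'_tG'_t|\le1/|a|$. All constants below are uniform in such $\theta$.

Let $q(t)$ be the integer nearest to $u(t)/\Delta$. The cell of an integer $q$ is the interval of length $\Delta$ centered at $q\Delta$. The encoder runs
\[
s(1)=0,\quad s(t+1)=as(t)+K'_t\Delta q(t),\quad\xi(t)=x(t)-s(t),\quad z(t)=G'_t\xi(t)+v(t).
\]
The correction $v(t)$, defined next, lets the decoder recover the integers $q(t)$.

\emph{Step 2: tags.} Certain times $t$ are \emph{active} and carry a \emph{tag} $p(t)\in\{1,\dots,4A\}$. The encoder knows both by time $t+1$. For $1\le j\le W$ and each tag value $p$, let $\Lambda_j(p)=R^j(p/m+\mathbb Z)$.

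To form $z(t)$, start from $G'_t\xi(t)$ and go through $j=W,\dots,1$. Whenever $t-j$ is active, do one of the following.
\begin{itemize}
\item If $j=1$ or $|\hat n(t-1)|>R^{j-2}$, \emph{write}: move to the nearest point of $\Lambda_j(p(t-j))$.
\item Otherwise \emph{avoid}: move to the nearest point at distance at least $6R^{j-1}$ from all the sets $\Lambda_j(p)$.
\end{itemize}
A move at level $j$ has length at most $R^j/2$, and at most $6R^{j-1}$ if it avoids. The later moves add up to at most $R^{j-1}$.

To read the tag of time $t$, the decoder finds the largest $j\le W$ for which $y(t+j)$ is at distance less than $3R^{j-1}$ from some $\Lambda_j(p)$, and returns that $p$. If there is none, it returns $1$. The reading of an active time is correct provided that
\begin{equation}\label{read}
|\hat n(t+W)|\le1/\sigma\quad\text{and}\quad|\tilde n(t+j)|<1\ \text{ for }1\le j\le W.
\end{equation}
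Indeed, let $j_0$ be the last level at which this tag is written. Then $|\hat n(t+j)|\le R^{j-1}$ for $j_0\le j\le W$. Hence level $j_0$ shows $p(t)$, and no higher level shows a tag.

A tag consists of the parity of $q(t)$, a letter from an alphabet of size $A$, and an end flag. Time $t$ is active if $u(t)$ is within $2\ell$ of a cell boundary, or if Step 4 posts a letter there. Unused fields take fixed values.

\emph{Step 3: checks.} Steps 3 and 4 are omitted when there is only one block. For $i,j\ge1$, let $\mathsf h_{i,j}$ map $\mathbb Z^{ik}$ to words of $j$ letters. Check $i$ is the word $\mathsf h_{i,\nu_i}(q(1),\dots,q(ik))$, whose length $\nu_i$ is chosen below. An integer sequence $q'$ passes this check if its first $ik$ entries give the same word. For $q'\in\mathbb Z^{ik}$ define
\begin{equation}\label{cost}
\operatorname{cost}_i(q')=\ell^{-2}\sum_{t\le ik}\operatorname{dist}\big(u(t),\text{cell of }q'(t)\big)^2+2k\cdot\#\{\text{checks among }1,\dots,i\text{ that }q'\text{ fails}\}.
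\end{equation}
If $q'$ first differs from $q$ in block $i-d+1$, call $d$ its depth. The encoder maintains
\begin{equation}\label{pot}
\Phi_i:=\sum_{q'\ne q}e^{\operatorname{depth}(q')-\operatorname{cost}_i(q')}\le1,\qquad\Phi_0=0,
\end{equation}
as follows. Without the penalty for check $i$, the sum is at most $e(1+\Phi_{i-1})Z_i\le2eZ_i$, where
\[
Z_i=\prod_{t\text{ in block }i}\Big(1+\sum_{\beta\in\Delta(\mathbb Z+1/2)}e^{-(u(t)-\beta)^2/\ell^2}\Big)\le3^k.
\]
The sequences that fail check $i$ thus contribute at most $2e\,3^ke^{-2k}\le1/2$ to $\Phi_i$. Let $\nu_i$ be the least length for which the sequences that pass contribute at most $1/2$. Then (\ref{pot}) holds.

Let $O_i=\{\nu_i>k/4\}$. We choose deterministic maps $\mathsf h_{i,j}$ such that, for all $i\ge d\ge1$,
\begin{equation}\label{hash}
\E4^{\nu_i}\le C,\qquad\E\exp\Big(6\lambda k^2\sum_{i-d<j\le i}1_{O_j}\Big)\le12^d.
\end{equation}
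In particular, $\nu_i$ is finite almost surely.

Suppose that the maps for earlier blocks are fixed. They determine the law of $u^{ik}$. Draw all values of all the maps $\mathsf h_{i,j}$, $j\ge1$, independently and uniformly. Given $u^{ik}$, length $j$ is inadequate with probability at most $4eZ_iA^{-j}$, by Markov's inequality, independently over $j$. Repeated use of Proposition \ref{per} gives $\E Z_i\le(1+C\ell/\Delta)^k\le C$. So the average of $\E4^{\nu_i}$ over the maps is bounded. Also, conditionally on the past,
\begin{equation}\label{over}
\Pr(O_i)\le\prod_{j\le k/4}\big(4e\,3^kA^{-j}\big)\le e^{-6\lambda k^2}
\end{equation}
when $A$ is large.

Define $S_0=0$ and $S_i=(1+S_{i-1})\exp(6\lambda k^21_{O_i})/12$. If $\E S_{i-1}\le1$, then by (\ref{over}) the average of $\E S_i$ over the maps is at most $1/3$. By Markov's inequality, some choice of the maps makes both $\E S_i$ and $\E4^{\nu_i}$ at most three times their averages. Fix this choice. Then $\E S_i\le1$ for all $i$, and expanding the recursion for $S_i$ gives (\ref{hash}).

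\emph{Step 4: posting the checks.} Check $i$ is posted during block $i+1$ unless $O_i$ occurs. Its position is made to depend on the channel noise, so that no fixed time bears much of its power. Let $t_i=ik+1$. Starting at $t_i+1$, lay out consecutive segments of lengths $k_j=\lceil2^{-j-2}k\rceil$ for $1\le j\le k/4$. Their total length is at most $k/2$, so their tags can all be read by the end of the block.

Post letter $j$ of the check, with the end flag set if $j=\nu_i$, at each of the positions
\[
(\lfloor ku(t_i)\rfloor+l)\bmod k_j,\qquad l=-\iota,\dots,\iota,
\]
of segment $j$. The decoder reads position $\lfloor ky(t_i)\rfloor\bmod k_j$ of each segment, and stops at the first end flag or at the last segment.

Let $F_i$ be the event that $|\hat n(t)|>1/\sigma$ or $|\tilde n(t)|>\iota/k$ for some $t$ in block $i+1$. By (\ref{read}), check $i$ is read correctly outside $O_i\cup F_i$. The events $F_i$ are independent. Since $k^4\sigma^2\le1$,
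\begin{equation}\label{Fi}
\Pr(F_i)\le2k\big(e^{-1/(2N\sigma^2)}+e^{-\iota^2k^2/2}\big)\le e^{-6\lambda k^2}.
\end{equation}

\emph{Step 5: power and loop error.} Suppose that $v(t)\ne0$, and let $j$ be the highest level with a nonzero move. Then $|v(t)|\le R^j$. If that move writes, then $R^j\le R^2(1+|\hat n(t-1)|)$. If it avoids, then $|G'_t\xi(t)|\ge R^j/(2m)$ and $|v(t)|\le7R^{j-1}\le(14m/R)|G'_t\xi(t)|$. With the rounding error $\zeta(t)=\Delta q(t)-u(t)$,
\begin{equation}\label{xi}
\xi(t+1)=(a-K'_tG'_t)\xi(t)-K'_t\big(v(t)+\hat n(t)+\zeta(t)\big)+bw(t).
\end{equation}
Hence $|\xi(t+1)|\le\alpha|\xi(t)|+C(1+|\hat n(t-1)|+|\hat n(t)|+|w(t)|)$, where $\hat n(0)=0$. It follows that $|\xi(t)|$ and $R^j$ are at most $CY(t)$, where
\[
Y(t)=1+\alpha^t|x(1)|+\sum_{1\le t'<t}\alpha^{t-t'}\big(|\hat n(t')|+|w(t')|\big).
\]

We claim that, for all $t$ and $t'$,
\begin{equation}\label{act}
\E\big[1\{t'\text{ active}\}\,Y(t)^3\big]\le C\eps.
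\end{equation}
By convexity it suffices to prove this with $1+|g|^3$ in place of $Y(t)^3$, where $g$ is one of the Gaussian variables in $Y(t)$. Activation near a boundary is a periodic condition on $u(t')$ of density $4\ell/\Delta\le C\eps$. Apply Proposition \ref{per} conditionally on the process $x$ and on $\hat n^{t'-1}$; a later sample of $\hat n$ is independent of the condition.

Posting at a given position of segment $j$ requires two things. The first is $\nu_i\ge j$, which is decided before $t_i$. The second is a periodic condition on $u(t_i)$, of period $k_j/k\le1$ and density at most $C2^j/k$. Proposition \ref{per}, Cauchy--Schwarz and (\ref{hash}) bound its contribution by $C(2^j/k)\Pr(\nu_i\ge j)^{1/2}\le C/k\le C\eps$. This proves (\ref{act}), and therefore
\[
\E\big[v(t)^2+|v(t)\xi(t)|\big]\le C\sum_{j=1}^WR^{-j}\,\E\big[1\{t-j\text{ active}\}\,Y(t)^3\big]\le C\eps.
\]

As a function of $u(t)$, the error $\zeta(t)$ is bounded by $\Delta$ and has an antiderivative bounded by $\Delta^2$. Integration by parts shows that $\zeta(t)$ and $\zeta(t)\hat n(t)$ have conditional means $O(\Delta^2)$ given $(x^t,\hat n^{t-1})$. Squaring (\ref{xi}), we find a constant $C_1$ with
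\[
\E\xi(t+1)^2\le(a-K'_tG'_t)^2\E\xi(t)^2+K_t'^2N+b^2+C_1\eps,\qquad\E z(t)^2\le G_t'^2\E\xi(t)^2+C_1\eps.
\]
Take $\theta=C_1\eps$. Since $(a-K'_tG'_t)^2\Sigma_t+K_t'^2N=a^2N\Sigma_t/(P'+N)$, induction gives
\begin{equation}\label{loop}
\E\xi(t)^2\le\Sigma_t\le D_t+C\eps,\qquad\E z(t)^2\le P\qquad\text{for every }t.
\end{equation}

\emph{Step 6: the decoder.} At a time $t$ in block $i+2$, with $i\ge-1$, the decoder forms estimates $\hat q(t')$ for $t'<t$ and outputs
\[
\hat x(t)=\sum_{t'<t}a^{t-1-t'}K'_{t'}\Delta\hat q(t').
\]
Thus $\tilde x(t)=\xi(t)+e_1+e_2+e_3$, where the last three terms come from the following ranges of $t'$. An empty range contributes zero.

\emph{(a) Blocks $1,\dots,i$.} Take for $\hat q$ a minimizer of (\ref{cost}), computed with $y$ in place of $u$ and with the checks as read. A minimizer exists because the sublevel sets are finite. Put
\[
X_d=\ell^{-2}\sum_{(i-d)k<t'\le ik}\tilde n(t')^2+2k\sum_{i-d<j\le i}\big(1_{O_j}+1_{F_j}\big).
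\]
Suppose that $\hat q\ne q$ has depth $d$. The last $d$ blocks contribute at most $X_d$ to the decoder's cost of $q$, and hence at most $X_d$ to its cost of $\hat q$. Returning to $u$ and the true checks, we get $\operatorname{cost}_i(\hat q)\le2X_d+2X_d$. By (\ref{pot}), $\operatorname{cost}_i(\hat q)\ge d$. So $X_d\ge d/4$, and $\Delta|\hat q(t')-q(t')|\le\Delta+2\ell\sqrt{X_d}$.

H\"older's inequality with three factors, (\ref{hash}) and (\ref{Fi}) give
\[
\E e^{\lambda kX_d}\le\big(2^{kd/2}\,12^d\,2^d\big)^{1/3}\le e^{kd}.
\]
Therefore
\[
\E e_1^2\le C\sum_{d=1}^i|a|^{2(d+2)k}\,\E\big[(1+X_d)1\{X_d\ge d/4\}\big]\le C\sum_{d\ge1}|a|^{6dk}e^{kd}e^{-\lambda kd/8}\le Ce^{-k}.
\]

\emph{(b) Later times with $t'<t-W$.} If $y(t')$ is within $\ell$ of a cell boundary, choose the adjacent cell whose parity is read from the tag of $t'$. Otherwise choose the cell of $y(t')$. The result is correct when $|\tilde n(t')|<\ell$ and (\ref{read}) holds, because in the first case $t'$ is then active. So it is wrong with probability at most $Ce^{-6\lambda k}$, and always $\Delta|\hat q(t')-q(t')|\le2\Delta+|\tilde n(t')|$. These times lie within $2k$ of $t$. By Cauchy--Schwarz, $\E e_2^2\le C|a|^{4k}e^{-3\lambda k}\le Ce^{-k}$.

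\emph{(c) The last $W$ times.} Choose the cell of $y(t')$. Given $\tilde n(t')$, the quantity $\Delta|\hat q(t')-q(t')|$ is a periodic function of $u(t')$ with mean $|\tilde n(t')|$ and maximum at most $\Delta+|\tilde n(t')|$. Proposition \ref{per}, used as in (\ref{act}), gives
\[
\E|\xi(t)e_3|\le C\sigma|a|^W\le C\eps,\qquad\E e_3^2\le C\sigma\Delta|a|^{2W}\le C\eps.
\]

Since $k\ge C\ln(1/\sigma)$, we have $e^{-k}\le\eps^2$. The cross terms of $\xi(t)$ with $e_1$ and $e_2$ are therefore $O(\eps)$ as well. With (\ref{loop}), this gives $d_t\le D_t+C\eps$ for every $t$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{stable}}
With $\xi=x-s$ and $\Sigma_t=\E\xi(t)^2$, the filter of \cite{gattami} is
\[
z(t)=\sqrt{P/\Sigma_t}\,\xi(t),\qquad s(t+1)=as(t)+K(t)u(t),\qquad\hat x(t+1)=a\hat x(t)+K(t)y(t),
\]
where $K(t)=a\sqrt{P\Sigma_t}/V$ and $s(1)=\hat x(1)=0$. It satisfies $\Sigma_{t+1}\le a^2\tau\Sigma_t+b^2$, so $\Sigma_t\le D_t$. The difference $\hat x-s$ is driven by $\tilde n$ alone. It is independent of $\xi$ and has variance at most $C\sigma^2/(1-a^2)$. This proves the upper bound.

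If the lower bound fails, there are schemes with $\sigma\to0$, $T\ge3$, conditional-mean decoders and cost $\J_T(0)+o(\sigma^2)$. For each of them choose three consecutive times $t,t+1,t+2$ with total excess $o(\sigma^2)$. By (\ref{eta}), $\E\eta_t^2+\E\eta_{t+1}^2=o(\sigma^2)$.

Write $o_p(\sigma)$ for a variable whose ratio to $\sigma$ tends to zero in probability. The variables $z(t+1)$ and $\tilde x(t+1)$ have bounded second moments, so Lemma \ref{rigid} gives
\[
r(t)=o_p(\sigma),\qquad|z(t+1)|=G_{t+1}|\tilde x(t+1)|+o_p(\sigma).
\]
Replace $\tilde n(t)$ by an independent copy, and mark the resulting signals with primes. The new system has the same law, and it shares $x$, $z$ and $y^{t-1}$ with the old one. By (\ref{rdef}),
\[
\tilde x'(t+1)-\tilde x(t+1)=\chi_tK_t\big(\tilde n(t)-\tilde n'(t)\big)+o_p(\sigma),\qquad|\tilde x'(t+1)|-|\tilde x(t+1)|=o_p(\sigma).
\]
Because $\E\eta_{t+1}^2\to0$, the law of $\tilde x(t+1)/\sqrt{D_{t+1}}$ tends to $\N(0,1)$. The two errors thus have the same sign with probability tending to one. It follows that $K_t(\tilde n(t)-\tilde n'(t))=o_p(\sigma)$. This is impossible, since $|K_t|\ge c$ and $\tilde n(t)-\tilde n'(t)\sim\N(0,2\sigma^2)$. \hfill$\blacksquare$

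\end{document}
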